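# THE MINIMAX RATE, UP TO LOGARITHMS, FOR HERMITE SERIES DENSITIES OF FIXED DEGREE IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

A density on $\mathbb R^d$ which is a Hermite series of fixed degree $2k$ is estimated from $n$ independent observations. For all $n$ and $d$, the minimax $L^1$ error is shown to be
$$\psi=\min\{1,\ (d^k/n)^{1/4}+n^{-1/(4k+2)},\ (d^{2k}/n)^{1/2}\},$$
apart from a power of $\log(2/\psi)$ and constants depending only on $k$. For $k\ge2$ there is thus a range of sample sizes in which the rate does not involve the dimension. The upper bound holds also for the derivatives and the characteristic function. The proof determines, up to logarithms, the metric entropy of the nonnegative polynomials of mean one. A less accurate estimate is calculated by semidefinite programming.

*Key words and phrases.* Density estimates, Hermite series, nonnegative polynomials, metric entropy.

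**1. Introduction.** Hermite series estimates of a density were studied by Schwartz [18] and by Walter [21], who included the derivatives and the characteristic function and compared his bounds with the best possible rates of Wahba [20]. Optimal rates on the line are now known [1], [4]. Both Schwartz and Walter remark that their error bounds persist in several variables. In that remark the dimension $d$ is held fixed, while the number of coefficients of degree at most $2k$ grows like $d^{2k}$.

We ask how the best possible error really depends on $d$, for the densities which a truncated series represents exactly. These are the Gram–Charlier densities [11]. They include the squared series of Gallant and Nychka [8] with Gaussian weight, and the sums of such squares used in [3]. Counting coefficients gives the rate $(d^{2k}/n)^{1/2}$. Theorem 1 shows that, up to logarithms, the true rate is

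| sample size | minimax $L^1$ error |
|---|---|
| $d^k\le n\le d^{k(2k+1)/(2k-1)}$ | $(d^k/n)^{1/4}$ |
| $d^{k(2k+1)/(2k-1)}\le n\le d^{2k+1}$ | $n^{-1/(4k+2)}$ |
| $n\ge d^{2k+1}$ | $(d^{2k}/n)^{1/2}$ |

For series of degree four, for example, the error is about $n^{-1/10}$ in every dimension between $n^{1/5}$ and $n^{3/10}$. This middle range is absent for sums of squares (Corollary 2). A rate of similar form was found by Doss, Wu, Yang and Zhou [7] for the mixing distribution of a finite normal mixture, where the number of components is bounded by assumption. Here the only constraint is positivity.

The closest geometric work is that of Blekherman [2]. He showed that the nonnegative forms of mean one have volume radius of order $d^{-1/2}$, far more than the sums of squares when $k\ge2$. Volume does not determine covering numbers at coarser resolutions, and these are what we calculate. Decompositions of Gaussian polynomials by means of flattenings are due to Kane [13], De and Servedio [5] and Jones [12], and are related to the fourth moment theorem [16]. Their quantitative bounds are too weak for an exact rate, and we prove a decomposition which loses only logarithms.

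Section 2 collects the properties that we need. In Section 3 the rates are derived from an entropy bound, whose proof occupies Sections 4 to 6 and the Appendix. Section 7 treats numerical calculation.

**2. Properties of Hermite series and their coefficients.** The integer $k\ge1$ is fixed, and $c,C$ are positive constants depending only on $k$. Let $\phi$ be the standard normal density on $\mathbb R^d$. Let $\mathcal P$ be the set of polynomials $P\ge0$ of degree at most $2k$ with $\int P\phi=1$. Then $\mathcal F=\{P\phi:P\in\mathcal P\}$ consists of all densities $\sum_{|\alpha|\le2k}a_\alpha h_\alpha$, where the $h_\alpha$ are the Hermite functions.

Norms $\|\cdot\|_q$ of polynomials and random variables refer to Gaussian measure, and norms of densities to Lebesgue measure. For a tensor $M$ of order $j$ put $M[t]=\langle M,t^{\otimes j}\rangle$. The Hermite tensors are defined by $e^{\langle t,x\rangle-|t|^2/2}=\sum H_m(x)[t]/m!$. Each polynomial has an expansion
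$$P=\sum_m\langle T_m,H_m\rangle,\qquad \|P\|_2^2=\sum_m m!\,\|T_m\|^2,$$
with symmetric tensors $T_m=T_m(P)$. The unadorned norm of a tensor or matrix is the Hilbert–Schmidt norm.

A polynomial $g$ of degree $j$ with values in a Hilbert space satisfies ([10], Chapter 5)
$$\|g\|_q\le(q-1)^{j/2}\|g\|_2\quad(q\ge2),\qquad \|g\|_2\le C_j\|g\|_1. \tag{1}$$
Hence $\|T_m\|\le C$ on $\mathcal P$, and
$$c\|P-Q\|_2\le\|P\phi-Q\phi\|_1\le\|P-Q\|_2,\qquad P,Q\in\mathcal P. \tag{2}$$

The indices of a tensor $W$ will be called *legs*. For a set $A$ of legs, the *flattening* $W_A$ is the matrix with rows indexed by $A$ and columns by the other legs. We write

- $\|W\|_A$ for the operator norm of $W_A$;
- $\|W\|_{\rm fl}$ for the maximum of $\|W\|_A$ over nonempty proper $A$;
- $\|W\|_{A,t}$ for the $\ell^2$ norm of the $\lfloor t\rfloor$ largest singular values of $W_A$ (the others are at most $\|W\|t^{-1/2}$);
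- $\rho_A(W)=W_AW_A^\top$.

If $B\subset A$, then $\rho_B$ is a partial trace of $\rho_A$, so that matrix inequalities pass from $A$ to $B$. We say that $A$ *splits* a set $L$ if $A\cap L$ and $L\setminus A$ are both nonempty.

Let $S$ be the complement of a set $L$ of legs. Let $W(x)$ be the tensor on $L$ obtained by contracting the legs $i\in S$ with independent standard normal vectors $x_i$. For $A\subset L$ and $q\ge2$,
$$\big\|\,\|W(x)\|_A\big\|_q\le(C\sqrt q)^{|S|}\max_{S'\subset S}\|W\|_{A\cup S'}^{1-2/q}\,\|W\|^{2/q}. \tag{3}$$
This is the iterated noncommutative Khintchine inequality ([17], Section 9.8), with each Schatten $q$-norm bounded by interpolation.

Finally, let $G$ be a standard normal vector in a Euclidean space with a seminorm $|\cdot|$. The dual Sudakov inequality ([14], Section 3.3) states that the unit ball can be divided into at most
$$\exp\{C(E|G|/\theta)^2\} \tag{4}$$
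sets of $|\cdot|$-diameter at most $\theta$.

**3. Rates of convergence of the estimate, its derivatives and its characteristic function.** Let $R$ be the infimum, over all estimates based on $n$ observations, of $\sup_{f\in\mathcal F}E\|\hat f-f\|_1$. Let $\psi$ be as in the summary.

**THEOREM 1.** *For all $n,d\ge1$ we have $c\psi\le R\le C\psi\log^C(2/\psi)$. Moreover there is an estimate $\hat f\in\mathcal F$ such that, for every density $f$ on $\mathbb R^d$,*
$$E\|\hat f-f\|_1\le3\inf_{g\in\mathcal F}\|g-f\|_1+C\psi\log^C(2/\psi).$$

The proof rests on the number $\mathcal N(\varepsilon)$ of $\|\cdot\|_2$-balls of radius $\varepsilon$ needed to cover $\mathcal P$.

**THEOREM 2.** *For $0<\varepsilon\le1$,*
$$\log\mathcal N(\varepsilon)\le C(d^k\varepsilon^{-2}+\varepsilon^{-4k})\log^C(2/\varepsilon). \tag{5}$$
*For $d^{-1/2}\le\varepsilon\le c$ we also have $\log\mathcal N(\varepsilon)\ge c(d^k\varepsilon^{-2}+\varepsilon^{-4k})$.*

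Inequality (5) is proved in Section 6. Here we prove the remaining assertions.

Given densities $g_1,\dots,g_N$, the minimum distance method of Yatracos ([6], Chapters 6 and 7) selects one with expected error at most $3\min\|g_i-f\|_1+C(\log(2N)/n)^{1/2}$. Apply it to a $\psi$-net of $\mathcal P$. If $\psi$ is the middle term in its definition, then $(d^k\psi^{-2}+\psi^{-4k})/n\le2\psi^2$, and we use (5). If it is the last term, we use the volume bound $\log\mathcal N(\varepsilon)\le Cd^{2k}\log(2/\varepsilon)$. The case $\psi=1$ is trivial. This gives the upper bounds of Theorem 1.

For the lower bounds let $d\ge2k$. We construct two families $Q_\sigma$, indexed by uniformly random $\sigma\in\{\pm1\}^H$ and depending on an integer $s$, with these properties:

(a) for at least half of the $\sigma$, $Q_\sigma\in\mathcal P$ and $\|Q_\sigma-E_\sigma Q_\sigma\|_2^2\le C/s$;

(b) $\|Q_\sigma-Q_{\sigma'}\|_2^2\ge ch/(sH)$, where $h$ is the Hamming distance.

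For the first family, take two disjoint groups of $\lfloor d/2\rfloor$ variables. Each has $J=\binom{\lfloor d/2\rfloor}{k}\ge cd^k$ squarefree monomials of degree $k$. For $s\le J$ let $q_1,\dots,q_s$ be distinct such monomials in the first group. Let $p_a$ be $J^{-1/2}$ times the sum of those in the second group, with signs $\sigma_{a1},\dots,\sigma_{aJ}$. Put
$$Q_\sigma=(2s)^{-1}\sum_{a\le s}(q_a+p_a)^2,\qquad H=sJ.$$
The summands are independent and bounded in norm by (1), which gives (a). The part $s^{-1}\sum q_ap_a$ is orthogonal to all functions of one group alone, which gives (b).

For the second family, which is in the spirit of [2], let $s\le d/2k$ and $H=s^{2k}$. Let $y=(y_1,\dots,y_{2k})$ consist of $2k$ disjoint groups of $s$ variables. Put $B_\sigma=\langle\sigma,y_1\otimes\dots\otimes y_{2k}\rangle$. By Hoeffding's inequality on a product of nets of the unit spheres, $|B_\sigma|\le C_0\sqrt s\,|y|^{2k}$ everywhere for at least half of the $\sigma$. Since $E|y|^{2k}$ is of order $s^k$, both properties hold for
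$$Q_\sigma=\{|y|^{2k}+B_\sigma/(C_0\sqrt s)\}/E|y|^{2k}.$$

A Hamming ball of radius $H/4$ has probability at most $e^{-H/8}$. Each family therefore contains at least $e^{H/8}/2$ members of $\mathcal P$ whose mutual distances are of order $s^{-1/2}$. Taking $s$ to be a small multiple of $\varepsilon^{-2}$ proves the lower bound in Theorem 2.

The corresponding densities $(1-\theta+\theta Q_\sigma)\phi$, with $\theta\le1/2$, have mutual Kullback divergences at most $C\theta^2/s$. By (2) their $L^1$ distances are at least $c\theta/\sqrt s$. Fano's inequality with $\theta^2=c\min(1,sH/n)$ gives
$$R^2\ge c\min(1/s,H/n). \tag{6}$$
When $H$ or $d$ is bounded we use instead $R^2\ge c/n$, obtained by comparing $\phi$ with $(1+\theta(x_1^2-1))\phi$. Thus $R^2\ge c\min\{1/s,(sd^k+s^{2k})/n\}$ for all real $s\in[1,d]$. Choose $s=1$ if $n\le d^k$, $s=d$ if $n\ge d^{2k+1}$, and $s=\min\{(n/d^k)^{1/2},n^{1/(2k+1)}\}$ otherwise. This yields $R\ge c\psi$.

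**COROLLARY 1.** *Let $f\in\mathcal F$, let $u$ be a unit vector and let $p\ge0$ be an integer. The $L^1$ error of $\partial_u^p\hat f$, and the uniform error of $\partial_u^p$ applied to the characteristic function of $\hat f$, have expectations at most $C_p\psi\log^C(2/\psi)$.*

Indeed $\partial_u(P\phi)=-(\langle u,x\rangle P-\partial_uP)\phi$, and the operator in parentheses has norm at most $(j+1)^{1/2}$ on polynomials of degree $j$. The second error is at most $\int|\langle u,x\rangle|^p|\hat f-f|$. Both are therefore at most $C_p\|\hat f-f\|_1$, by (2).

**COROLLARY 2.** *If $P$ is restricted to sums of squares, the minimax error lies between $c\psi_0$ and $C\psi_0\log^C(2/\psi_0)$, where $\psi_0=\min\{1,(d^k/n)^{1/4},(d^{2k}/n)^{1/2}\}$.*

Such a $P$ is a convex combination of squares of unit polynomials of degree at most $k$. By random sampling it is within $\varepsilon$ of an average of $C\varepsilon^{-2}$ of them, so the entropy is at most $Cd^k\varepsilon^{-2}\log(2/\varepsilon)$. The lower bound is (6) for the first family.

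**4. Restrictions which positivity places on the coefficients.** From now on $r\ge2$ is an integer, $\lambda=\log(3r)$, and $a\lesssim b$ means $a\le C\lambda^Cb$. For a tensor $W$ of order $m\le2k$ over $\mathbb R^d$ put
$$|W|_*=\sup_{P\in\mathcal P}|\langle T_m(P),W\rangle|\le C\|W\|.$$
We shall show that $|W|_*$ is small when suitable flattenings of $W$ are small.

Fix $P\in\mathcal P$. For a formal series $\Phi=\sum\Phi_m[t]$ put $\Lambda(\Phi)=\sum m!\langle T_m,\Phi_m\rangle$. Then $\Lambda(e^{\langle t,x\rangle-|t|^2/2})=P(x)$. So if a random vector $X$ has formal cumulant series $K$,
$$\Lambda(e^{K(t)-|t|^2/2})=EP(X)\ge0. \tag{7}$$

**LEMMA 1.** *If $u\in\mathbb R^d$ and $K_j$ are tensors of orders $j=2,\dots,2k$ with $\|K_j\|_{\rm fl}\le c$, then $\Lambda(\exp\{\langle u,t\rangle+\sum K_j[t]\})\ge0$.*

We may take the $K_j$ symmetric. Let $Z$ be standard normal. For symmetric $V_2,\dots,V_{2k}$ put $X=Z+\sum_jV_j[H_{j-1}(Z)]$, where all legs of $V_j$ but one are contracted.

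By the diagram formula [10], the cumulant of $X$ of order $j\ge2$ is a sum over connected graphs without loops on $j$ vertices. Each vertex carries the identity matrix or some $V_i$. It has one free leg, and its other legs are contracted along the edges. Graphs with no $V_i$ contribute the identity when $j=2$, and nothing otherwise. Graphs with exactly one $V_i$ are stars, and contribute $j!V_j$.

The $\|\cdot\|_{\rm fl}$ norm of any graph is at most the product of those of its vertices (compare [15]). To see this, divide the vertices into two nonempty classes, according as the free leg is an input or an output. List the first class by decreasing distance from the second, and then the second by increasing distance from the first. Direct each edge from its earlier end to its later end. Every vertex now has an incoming and an outgoing leg. The flattening of the graph is therefore a composition of proper flattenings of the vertices, each tensored with an identity.

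Through order $2k$ the cumulant series is thus $|t|^2/2+\sum(V_j+R_j(V))[t]$. Here $R_j$ is a sum of boundedly many multilinear terms of degree at least two, each bounded in $\|\cdot\|_{\rm fl}$. For small $c$ the contraction principle solves $V_j+R_j(V)=K_j$. Now apply (7) to $u+X$.

**LEMMA 2.** *Let $\pi$ be a polynomial of degree at most $2k$ in at most $2k$ variables, with $\pi\ge-K$ when all variables lie in $[-c,c]$. If the monomials having only even exponents have coefficients bounded by $K$, then all coefficients are bounded by $CK$.*

Indeed, on the cube $\int|\pi+K|=\int(\pi+K)\le CK$, and all norms on these polynomials are equivalent.

**PROPOSITION 1.** *Let $W$ have order $m\le2k$ and $\|W\|\le1$, and let $L$ be a set of $\ell\ge2$ legs. Put $\theta=r^{-1/2}$ if $2\ell>k$ and $\theta=r^{-1}$ otherwise. Suppose that*
$$\|W\|_A\le r^{-1/2}\ \text{ if $A$ splits $L$},\qquad \|W\|_A\le\theta\ \text{ if $A\supset L$ and $|A|\le k$}.$$
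*Then $|W|_*\lesssim r^{-1/2}$.*

Let $S$ be the complement of $L$, and put $V=\sqrt r\,W$ and $q=2k\lambda$. By (3) there is a number $1\le\kappa\lesssim1$ such that $M=V(x)/\kappa$ satisfies $\|M\|_{\rm fl}\le1$ outside an event of probability at most $e^{-q}$. Consider the random polynomial
$$F(a,b)=\Lambda\Big(\exp\Big\{bM[t]+\sum_{i\in S}\big(a_i\langle x_i,t\rangle-a_i^2|t|^2/2\big)\Big\}\Big).$$
The coefficient of $b^j\prod a_i^{e_i}$ is a constant multiple of
$$\langle T_\mu,M^{\otimes j}\otimes\mathbf H\rangle,\qquad \mathbf H=\bigotimes_iH_{e_i}(x_i),\quad \mu=j\ell+\sum e_i\le2k. \tag{8}$$
The partial contraction $T_\mu[\mathbf H]$ has $L^2$ norm at most $C$. So by (1), (8) has $L^2$ norm at most $Cr^k$. Outside the exceptional event, Lemma 1 gives $F\ge0$ on a fixed cube. Hence $\pi=EF\ge-Cr^ke^{-q/2}\ge-C$ there.

The coefficient of $b\prod a_i$ in $\pi$ is $m!\langle T_m,V\rangle/\kappa$. By Lemma 2 it suffices to show that the mean of (8) is $\lesssim1$ in absolute value when all exponents are even. For $j=0$ the mean is $0$ or $1$. For $j\ge2$ put $S'=\{i:e_i>0\}$ and $A=L\cup S'$, so that $2|A|\le\mu\le2k$. There are three cases.

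(i) If $\ell>k$, there are no such terms.

(ii) If $k/2<\ell\le k$, then $j=2$. Since $x_i\otimes x_i=I+H_2(x_i)$, the mean of (8) vanishes unless every $e_i$ is $0$ or $2$. It is then a bounded multiple of $\langle T_{2|A|},\rho_A(V)\rangle$.

The tensor $\rho_A(V)$ has two copies of $A$ as legs, and norm at most $\|V\|_A\|V\|\le\sqrt r$. Take subsets $B,B'$ of the two copies. Composing the two factors $V$ in either order gives
$$\|\rho_A(V)\|_{B\sqcup B'}\le\min\{\|V\|_B\|V\|_{A\setminus B'},\ \|V\|_{A\setminus B}\|V\|_{B'}\}.$$
Suppose $B\sqcup B'$ splits the union of the two copies of $L$. Then in one of the two products both sets meet $L$, and by hypothesis that product is at most $1$. Since $2\ell>k$, case (i) applies to $\rho_A(V)/\sqrt r$ and gives $|\rho_A(V)|_*\lesssim1$.

(iii) If $2\ell\le k$, let $M'$ be obtained from $M$ by resampling the $x_i$ with $i\notin S'$. By Schwarz's inequality and (1), the mean of (8) is bounded by
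$$C\|E(M^{\otimes j}\mid x_{S'})\|_2=C(E\langle M,M'\rangle^j)^{1/2}\le C(E\langle M,M'\rangle^2)^{j/4}.$$
Expanding as in (ii), we find
$$E\langle M,M'\rangle^2=\|E(M\otimes M\mid x_{S'})\|_2^2\le C\sum_{L\subset B\subset A}\|\rho_B(V)\|^2.$$
Here $\|\rho_B(V)\|\le\|V\|_B\|V\|\le r\theta=1$. This proves the proposition.

Taking $r=2d^k$ and using $\|W\|\le d^{k/2}\|W\|_A$, we obtain in particular
$$|W|_*\le C\log^C(3d)\max_{A\text{ splits }L}\|W\|_A\qquad\text{if }|L|>k. \tag{9}$$

**5. Decomposition of tensors.** We now reduce an arbitrary tensor to pieces which satisfy the first hypothesis of Proposition 1. The model is the tree of minimum cuts of Gomory and Hu [9]. All tensors have at most $2k$ legs.

**LEMMA 3.** *For every $M$ and $t>0$ there is an $M_0$ with $\|M_0\|_{\rm fl}\le Ct^{-1/2}\|M\|$ and $\|M-M_0\|\le C\max_A\|M\|_{A,t}$, the maximum being over nonempty proper $A$.*

Let $\|M\|=1$. Run through these sets $A$ in order of nondecreasing size. At $A$ replace the current tensor $N$ by $N-\Pi N$, where $\Pi$ is the spectral projection of $\rho_A(N)$ for eigenvalues exceeding $1/t$. Its rank is at most $t$, so $\|\Pi N\|\le\|M\|_{A,t}+\|M-N\|$. This gives the second bound.

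After the step, the flattening at $A$ has norm at most $t^{-1/2}$. We show that bounds $Ct^{-1/2}$ persist at earlier sets $B$. If $B\subset A$ or $B\cap A=\emptyset$, then $\rho_B$ decreases. Otherwise $A\setminus B$ and $B\setminus A$ are both earlier sets. Write $\Pi=\sum p_\nu p_\nu^\top$ with orthonormal $p_\nu$, so that $\Pi N=\sum p_\nu\otimes N_\nu$. Regard $p_\nu$ as a matrix with rows $A\cap B$, and $N_\nu$ as a matrix with rows $B\setminus A$. Then
$$\|\Pi N\|_B\le\Big\|\sum p_\nu^\top p_\nu\Big\|_{\rm op}^{1/2}\Big\|\sum N_\nu N_\nu^\top\Big\|_{\rm op}^{1/2}\le\sqrt t\,\|N\|_{A\setminus B}\|N\|_{B\setminus A},$$
because $\Pi\preceq t\rho_A(N)$ and $\sum N_\nu N_\nu^\top\preceq\rho_{B\setminus A}(N)$. The right side is at most $Ct^{-1/2}$, and the number of steps is bounded.

**LEMMA 4.** *Let $\|N\|=1$, $|L|\ge2$, $0<t\le r$ and $0<\eta<1$. Suppose $\|N\|_{A,t}\le\eta$ for every $A$ splitting $L$. Then there is an $N_0$ with $\|N-N_0\|\le C\eta$ and $\|N_0\|_A\le(C\lambda/\eta)^Ct^{-1/2}$ for every such $A$.*

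First let $Y$ be a tensor in which a single leg $i\notin A$ is contracted with a normal vector. For $u\le v\le r$ we claim
$$\big\|\,\|Y(x_i)\|_{A,u}\big\|_2\le\|Y\|_{A,v}+\|Y\|_{A\cup\{i\},v}+C(u\lambda/v)^{1/2}\|Y\|. \tag{10}$$
Let $\Pi$ project the legs $A$ on the leading $\lfloor v\rfloor$ singular vectors of $Y_A$. Let $\Pi'$ do the same for the complement of $A\cup\{i\}$. Write
$$Y=\Pi Y+(I-\Pi)\Pi'Y+(I-\Pi)(I-\Pi')Y.$$
The first two terms are estimated in Hilbert–Schmidt norm. The flattenings of the third at $A$ and $A\cup\{i\}$ have norms at most $\|Y\|v^{-1/2}$. Apply (3) to it with $q=2\lambda$, and use $\|\cdot\|_{A,u}\le\sqrt u\,\|\cdot\|_A$. This proves (10).

Let $S$ be the complement of $L$. Apply (10) to its legs one at a time, with $u=v\eta^2/\lambda$. For $t'=t(\eta^2/\lambda)^{|S|}$ and each nonempty proper $A\subset L$ we obtain $\big\|\,\|N(x)\|_{A,t'}\big\|_2\le C\eta$.

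Apply Lemma 3 with $t'$ to $N(x)$ for each $x$. This gives a measurable $M_0(x)$ with $\|N(x)-M_0(x)\|_2\le C\eta$. Put
$$N_0=E\Big[M_0(x)\otimes\bigotimes_{i\in S}x_i\Big].$$
Bessel's inequality gives $\|N-N_0\|\le C\eta$. Let $A$ split $L$, and let $U,V$ be unit tensors on $A$ and its complement. Then $U(x)$ and $V(x)$ are independent, so
$$\langle N_0,U\otimes V\rangle=E\langle M_0(x),U(x)\otimes V(x)\rangle\le Ct'^{-1/2}E\big[\|N(x)\|\,\|U(x)\|\,\|V(x)\|\big]\le Ct'^{-1/2}.$$
The lemma follows. In the rest of this section $\eta$ is a constant for which $C\eta\le1/2$ in Lemma 4.

A linear map $p$ from $\mathbb R^r$ to the tensors on $A$ may be regarded as a tensor on $A$ and one further leg. Call it *tame with root $b\in A$* if $\|p\|_B\lesssim1$ whenever $b\in B\subset A$.

Suppose such a $p$ is applied to a leg, also named $b$, of a tensor $N$ with set of legs $J$. Then for every set $B$ of legs of the result,
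$$\|pN\|_B\lesssim\|N\|_{B\cap J}. \tag{11}$$
Indeed, by passing to the complement we may assume $b\in B$. The flattening is then the composition of $N_{B\cap J}$ and $p_{B\cap A}$, each tensored with an identity.

**LEMMA 5.** *Let $\|N\|=1$, $b\in A$, $|A|\le k$ and $\|N\|_{A,r}\gtrsim1$. Then on some $A'$ with $b\in A'\subset A$ there is a tame $p$ with root $b$ and $\|p^\top N\|\gtrsim1$.*

We use induction on $|A|$. Discard the singular values of $N_A$ below $\|N\|_{A,r}/(2\sqrt r)$ and group the rest dyadically. We find $t\le r$ of them in an interval $[\sigma,2\sigma]$ with $t\sigma^2\gtrsim1$. Let the columns of $q$ be the corresponding left singular vectors. Then $U=q/\sqrt t$ is a unit tensor on $A$ and one further leg, and
$$\rho_A(N)\succeq\sigma^2qq^\top=t\sigma^2\rho_A(U).$$
Clearly $\|U\|_{A,\eta^2t}\le\eta$. If $\|U\|_{A',\eta^2t}>\eta$ for some proper subset $A'\ni b$, then $\|N\|_{A',r}\ge\eta\sigma\sqrt t\gtrsim1$, and the induction applies.

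Otherwise apply Lemma 4 to $U$ with parameter $\eta^2t$, taking for $L$ the leg $b$ and the further leg. Put $p=\sqrt t\,U_0$. This map, padded with zero columns, is tame. Also $\|p-q\|\le\sqrt t/2$, whence $\|p^\top N\|\ge\sigma\|q^\top p\|\ge\sigma\sqrt t/2$. This proves the lemma.

A *frame* of order $m$ consists of a set $L$ of legs, a partition of the other legs into blocks $B_1,\dots,B_l$ of size at most $k$, roots $b_i\in B_i$, and a map
$$\Gamma=I\otimes p_1\otimes\dots\otimes p_l,\qquad p_i:\mathbb R^r\to(\mathbb R^d)^{\otimes B_i}.$$
The tensors $N$ in the domain of $\Gamma$ have legs $J=L\cup\{b_1,\dots,b_l\}$. We require
$$\|p_i\|_{\rm op}\lesssim1,\qquad\|\Gamma N\|_A\lesssim\|N\|_{A\cap J}\quad\text{for all }N,A. \tag{12}$$
An *atom* is a tensor $\Gamma N$ with $\|N\|\lesssim1$ and $\|N\|_A\lesssim r^{-1/2}$ for all $A$ splitting $L$. The implied constants are those furnished by the next proof.

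**PROPOSITION 2.** *Let $\delta>0$ depend only on $k$. Every tensor of order $m\le2k$ over $\mathbb R^d$ and of norm at most $1$ is within $\delta$ of a sum of $\lesssim1$ atoms.*

We first find, for each unit $W$, an atom $V$ with $\langle W,V\rangle\gtrsim1$. Start with $\Gamma=I$ and all legs in $L$. Given a frame with $\|\Gamma^\top W\|\gtrsim1$, put $N=\Gamma^\top W/\|\Gamma^\top W\|$.

If $|L|\le1$, take $V=\Gamma N$. If $|L|\ge2$ and $\|N\|_{A,r}\le\eta$ for all $A$ splitting $L$, take $V=\Gamma N_0$ with $N_0$ from Lemma 4.

Otherwise $\|N\|_{A,r}>\eta$ for some $A$ splitting $L$. Passing to the complement if necessary, we may assume that $A$ represents at most $k$ of the original $m$ legs. Choose $b\in A\cap L$, apply Lemma 5, and replace $\Gamma$ by $\Gamma(I\otimes p)$. The original legs represented by $A'$ become one block with root $b$, and (11) preserves (12). Again $\|\Gamma^\top W\|\gtrsim1$, and $L$ has become smaller. So the process ends in at most $2k$ steps.

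Since $1\lesssim\|V\|\lesssim1$, subtracting from $W$ its projection on $V$ multiplies its norm by at most $1-c\lambda^{-C}$. Repeating this $\lesssim1$ times proves the proposition.

**6. Calculation of the entropy.** Put $D=d^k+r^{2k-1}$.

**PROPOSITION 3.** *The atoms of order $m$ can be divided into classes of $|\cdot|_*$-diameter $\lesssim r^{-1/2}$, the logarithm of the number of classes being $\lesssim rD$.*

We call this logarithm the cost. There are boundedly many choices of $L$, blocks and roots. Each $p_i$ has at most $rd^k$ entries, so it can be specified to within $r^{-1/2}$ in operator norm at cost $\lesssim rd^k$. Replacing a frame by a fixed representative of its class moves an atom by $\lesssim r^{-1/2}$. We may therefore fix $\Gamma$ and classify the tensors $N$. Let $\ell=|L|$.

Suppose $\ell\ge2$, and let $\theta$ be as in Proposition 1. Divide the $N$ into classes within which $\|N-N'\|_A\le\theta$ for all $A$ with $L\subset A\subset J$ and $|A|\le k$. By (12), Proposition 1 then applies to $\Gamma(N-N')$ divided by a factor $\lesssim1$.

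If $\ell>k$ there are no such $A$, and one class suffices. Otherwise the flattenings concerned have at most $a=d^\ell r^{k-\ell}$ rows and $b=r^{2k-2}$ columns. A standard normal $a\times b$ matrix has expected operator norm at most $\sqrt a+\sqrt b$. So by (4) the cost is $\lesssim(a+b)/\theta^2$. Now $rb\le D$ and $a\le\max(d,r)^k\le D$, which settles the case $2\ell>k$. If $2\ell\le k$, we have in addition
$$ra\le D^{\ell/k+(k-\ell+1)/(2k-1)}\le D,$$
since $2\le\ell\le k/2$. In both cases the cost is $\lesssim rD$.

Suppose $\ell\le1$. Then $N$ lies in a space of dimension $d^\ell r^l$, and when this is at most $rD$ a volume bound suffices. Since $dr^{2k-2}\le\max(r^{2k},d^k)$, this fails only if $\ell=1$, $l=2k-1$, $k\ge2$ and $d<r^2$.

In that case, after a permutation of legs, $\Gamma N$ lies in $\mathcal E=\mathbb R^d\otimes E_2\otimes\dots\otimes E_{2k}$, where the $E_i\subset\mathbb R^d$ have dimension $\min(r,d)$. We show in the Appendix that a standard normal $G\in\mathcal E$ satisfies
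$$E|G|_*\lesssim\sqrt D. \tag{13}$$
By (4) the cost is again $\lesssim rD$. This proves the proposition.

We can now prove (5). Let $\mathcal Q\subset\mathcal P$ have diameter at most $\varepsilon$, and fix $P_0\in\mathcal Q$. For $P\in\mathcal Q$ and each $m$, decompose $U=T_m(P-P_0)/\varepsilon$ by Proposition 2 into a fixed number of atoms $W_i$, adding zeros if needed. Label $P$ by the classes of all these atoms. The logarithm of the number of labels is $\lesssim rD$.

If $P,P'$ have the same label, then $\Delta=T_m(P-P')=\varepsilon(U-U')$ satisfies
$$\|\Delta\|^2=\varepsilon\langle\Delta,U-U'\rangle\le2\varepsilon\sum_i|W_i-W_i'|_*+2\delta\varepsilon^2\le C\lambda^C\varepsilon r^{-1/2}+2\delta\varepsilon^2.$$
Choose $\delta$ small and $r$ of order $\varepsilon^{-2}\log^C(2+1/\varepsilon)$. Then $\|P-P'\|_2\le\varepsilon/2$.

Thus every subset of diameter $\varepsilon\le C$ divides into subsets of diameter $\varepsilon/2$, at cost at most $C(d^k\varepsilon^{-2}+\varepsilon^{-4k})\log^C(2+1/\varepsilon)$. Since $\mathcal P$ has diameter at most $C$, summation over dyadic values of $\varepsilon$ gives (5). With (13), this completes the proofs of Theorems 1 and 2.

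**7. Numerical calculation of an estimate.** The estimate of Theorem 1 searches a net of exponential size. The correct power of $d$, though not that of $\varepsilon$, can be had much more cheaply.

**THEOREM 3.** *Let $0<\varepsilon<1/2$ and $n\ge d^k(\log(3d)/\varepsilon)^C$. There is an estimate, a possibly signed Hermite series, whose $L^1$ error at every $f\in\mathcal F$ is at most $\varepsilon$ with probability at least $1-\varepsilon$. It requires $(d/\varepsilon)^C$ arithmetic operations, eigenvalue problems and semidefinite programs, each of size at most $(2d)^C$.*

It suffices to estimate each $T_m$ to within $C\varepsilon$ with probability $1-C\varepsilon$, and then to rescale $\varepsilon$. Put $\Theta=C\log^C(3d)$. Let $\mathcal K$ be the set of tensors $T$ with $\|T\|\le\Theta$ and
$$\langle T,W\rangle\le\Theta\max_{A\text{ splits }L}\|W\|_A\qquad\text{for all }W\text{ and all }|L|>k.$$
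By (9), $T_m\in\mathcal K$. By duality each condition says that $T$ is a sum of tensors indexed by these $A$, whose flattenings have nuclear norms adding up to at most $\Theta$. Projection on $\mathcal K$ is therefore a semidefinite program.

Start with $\hat T=0$, and write $\Delta=T_m-\hat T\in2\mathcal K$. Put $\kappa=(\varepsilon/4\Theta)^{2^k}$ and $\delta=\kappa^2/4$. In each round we build a unit tensor $p$ on the complement of a set $L$, beginning with $p=1$ and all legs in $L$. Let $V$ be the contraction of $\Delta$ with $p$. While $|L|>k$ we have
$$\|V\|^2=\langle\Delta,p\otimes V\rangle\le2\Theta\|V\|_{\rm fl}.$$
Estimate all $\rho_A(V)$ with $1\le|A|\le|L|/2$ to within $\delta$ in operator norm. Choose $A$ and a unit $u$ maximizing the estimated quadratic form. Replace $p$ by $p\otimes u$ and $L$ by $L\setminus A$. The new $V$ has squared norm at least $\|V\|^4/4\Theta^2-2\delta$.

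After at most $k$ steps $|L|\le k$, and then $\|V\|\ge\kappa$ if $\|\Delta\|\ge\varepsilon$. Now estimate $V$ by $\hat V$ with $\|\hat V-V\|^2\le\delta$, and replace $\hat T$ by the projection of $\hat T+p\otimes\hat V$ on $\mathcal K$. The new value of $\|\Delta\|^2$ is at most $\|\Delta\|^2-\|V\|^2+\delta$. After $\lceil2\Theta^2/\kappa^2\rceil$ rounds, $\|\Delta\|^2\le2\varepsilon^2$.

Each estimate uses fresh batches of $n'\ge d^k$ observations. As $H_m(X)/m!$ is unbiased for $T_m$, a batch yields $V+Z$, where $Z$ is the mean of $n'$ independent centered tensors $\zeta$. By (1), $\langle\zeta,W\rangle$ has $L^q$ norm at most $Cq^k\|W\|$ under $f$. Thus $E\|Z\|^2\le Cd^{|L|}/n'$, which suffices when $|L|\le k$.

For $\rho_A(V)$ use the symmetric part of $(V+Z)_A(V+Z')_A^\top$, from two batches. The flattenings are $a\times b$, with $a\le\min(b,d^k)$ and $ab\le d^{2k}$. For independent centered matrices $S_i$ of size at most $b$, Tropp's inequality [19] bounds the root mean square of $\|\sum S_i\|_{\rm op}$ by $C\log(2b)$ times
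$$\Big\|\sum ES_iS_i^\top\Big\|_{\rm op}^{1/2}+\Big\|\sum ES_i^\top S_i\Big\|_{\rm op}^{1/2}+(E\max\|S_i\|_{\rm op}^2)^{1/2}.$$
Take $S_i=\zeta_iB^\top/n'$ for a fixed matrix $B$. The three terms are at most constant multiples of $\|B\|/\sqrt{n'}$, $\sqrt a\|B\|_{\rm op}/\sqrt{n'}$ and $\log^k(2n')\sqrt a\|B\|/n'$.

Apply this with $B=V_A$, with $B=I$, and conditionally with $B=Z'_A$. The error in $\rho_A(V)$ has root mean square at most $C\Theta\log^C(2dn')(d^k/n')^{1/2}$. With $n'=d^k(\Theta/\varepsilon)^C$, Markov's inequality makes all the estimates accurate together with probability $1-\varepsilon$. This proves the theorem.

**REMARK.** We do not know whether the rate $\psi$ itself can be attained in polynomial time, or whether the logarithms in Theorem 1 can be removed.

## APPENDIX

We prove (13). Here $k\ge2$, $d<r^2$ and $\dim E_i=s=\min(r,d)$. We shall use
$$d\,s^{(3k-3)/2}\le D^{1/k+(3k-3)/(4k-2)}\le D. \tag{a-1}$$

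Let $x_2,\dots,x_{2k}$ be independent standard normal vectors in $\mathbb R^d$, independent of $G$. Let $\xi$ be the tensor product of their projections on $E_2,\dots,E_{2k}$, so that $E\|\xi\|^2\le D$. With $q=8k\lambda$ and $\kappa=eq^k$ put
$$y=\frac{G\xi}{\kappa\sqrt D}\in\mathbb R^d,\qquad\sigma=\frac{\|\xi\|}{\kappa\sqrt D},\qquad Y_j=\sigma^jH_j(y/\sigma).$$
By (1), $\sigma>1$ has probability at most $e^{-q}$. Given $x$, the vector $y/\sigma$ is standard normal. Define
$$F(a,b)=\Lambda\Big(\exp\Big\{b\langle y,t\rangle-b^2\sigma^2|t|^2/2+\sum_i\big(a_i\langle x_i,t\rangle-a_i^2|t|^2/2\big)\Big\}\Big),$$
and let $\pi$ be its mean over $x$. The coefficients of $F$ are as in (8), with $\ell=1$ and $Y_j$ in place of $M^{\otimes j}$. The coefficient of $b\prod a_i$ in $\pi$ is $(2k)!\langle T_{2k},G\rangle/(\kappa\sqrt D)$. It suffices to verify the hypotheses of Lemma 2 with a bound $K(G)$, independent of $P$, such that $EK\lesssim1$.

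When $\sigma\le1$, Lemma 1 gives $F\ge0$ on a fixed cube. There we have
$$\pi\ge-C\sum_{j\le2k}\big(E_x\|Y_j\|^21_{\sigma>1}\big)^{1/2}.$$
The sum has mean at most $Cd^ke^{-q/4}\le C$.

Consider next a monomial with even exponents, $j\ge2$ and $S'=\{i:e_i>0\}$. Then $|S'|\le k-1$.

Suppose first that $|S'|\le k-2$. As in case (iii) of Proposition 1, the coefficient is at most $C(E_x\langle Y_j,Y_j'\rangle)^{1/2}$, where the prime denotes resampling of the $x_i$ outside $S'$. Given $x$ and $x'$, the vectors $y,y'$ are jointly normal with cross covariance $\tau I$, where $\tau=\langle\xi,\xi'\rangle/(\kappa^2D)$. Hence
$$E_G\langle Y_j,Y_j'\rangle\le j!\,(d\tau)^j.$$
The variable $\langle\xi,\xi'\rangle$ is a product of independent factors, and
$$\|\langle\xi,\xi'\rangle\|_j\le Cs^{|S'|}s^{(2k-1-|S'|)/2}\le Cs^{(3k-3)/2}.$$
By (a-1) the bound on the coefficient has mean at most $C$.

There remains $|S'|=k-1$, when $j=2$ and every nonzero $e_i$ is $2$. Since $Y_2=y\otimes y-E_G(y\otimes y)$, the coefficient is a bounded multiple of $\langle T_{2k},\Omega\rangle/D$, where
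$$\Omega=\sum_{\nu\le s^k}\{g_\nu\otimes g_\nu-E(g_\nu\otimes g_\nu)\}.$$
The $g_\nu$ are the columns of the flattening of $G$ at $\{1\}\cup S'$. They are independent standard normal tensors with $w=ds^{k-1}$ entries, and each of their legs has dimension at least $s$. By (9) it is enough to show that $E\|\Omega\|_{\rm fl}\lesssim D$.

Replace the expectation in $\Omega$ by an independent copy $g'_\nu\otimes g'_\nu$, and put $u_\nu=(g_\nu+g'_\nu)/\sqrt2$ and $v_\nu=(g_\nu-g'_\nu)/\sqrt2$. This gives $E\|\Omega\|_{\rm fl}\le2E\|\sum u_\nu\otimes v_\nu\|_{\rm fl}$, where all the $u_\nu,v_\nu$ are independent and standard normal.

In a proper flattening, $u_\nu$ is an $\alpha\times\beta$ matrix and $v_\nu$ an $\alpha'\times\beta'$ matrix, with $\alpha\beta=\alpha'\beta'=w$ and $\alpha\alpha',\beta\beta'\ge s$. The sum is a fixed tensor contracted with the two normal vectors $(u_\nu)$ and $(v_\nu)$. The four flattenings occurring in (3) have squared norms
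$$s^k\alpha\alpha',\qquad s^k\beta\beta',\qquad\alpha\beta',\qquad\alpha'\beta.$$
Each is at most $s^{k-1}w^2=d^2s^{3k-3}\le D^2$. The fixed tensor has norm at most $r^C$, so (3) with $q$ of order $\lambda$ gives $E\|\Omega\|_{\rm fl}\lesssim D$. Inequality (13) follows.
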